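\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amsmath,amsfonts,amssymb}
\usepackage[top=1in, bottom=1.5in, left=1.2in, right=1.2in]{geometry}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pab}{\mathcal{P}_{\alpha,\beta}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Absorbing Layers for Block Alpha-Circulant Preconditioners:\\
The Cost of a Well-Conditioned Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion-based covariance operators lead to all-at-once systems containing $\ell$ copies of a symmetric positive definite block. The block $\alpha$-circulant preconditioner splits such a system into $\ell$ independent shifted sub-problems, but its error is proportional to $\alpha$, while the condition number $\kappa$ of its transform grows almost like $1/\alpha$. In this paper, we ask how many additional sub-problems are needed to remove this trade-off. We assume that a lower bound $a\ge1$ on the spectrum of the block is known, and consider all preconditioners that perform one round of shifted solves between two fixed transforms. With exactly $\ell$ sub-problems the trade-off is unavoidable: for given $\kappa$, the worst-case backward error of the $\alpha$-circulant cannot be improved by more than a factor of $40$. With $\ell+n$ sub-problems we construct an explicit preconditioner whose error decays geometrically in $n$ while $\kappa$ is unchanged; for $a>1$ one may take $\kappa=1$. A lower bound shows that the construction has the optimal order. If $\kappa a^\ell$ is bounded and stays away from one, the least $n$ that achieves a small backward error $\delta$ is of order $\log(1/\delta)\log\min\{\ell,1/\delta\}$. It is asymptotic to $(2/\pi^2)\log\ell\,\log(1/\delta)$ when $\ell\to\infty$ and $\delta$ decays faster than every power of $\ell$. In the same regime, the preconditioned eigenvalues can be clustered to any given accuracy with a value of $n$ that does not depend on $\ell$.
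\end{abstract}

\section{Introduction}

The covariance matrices of variational data assimilation are usually too large to store, and are often applied through a fixed number of implicit diffusion steps instead \cite{WTP}. If $A\in\mathbb{R}^{N\times N}$ is the symmetric positive definite (SPD) matrix of one step, the operator to be applied is $A^{-\ell}$. Following \cite{WGTCP}, the $\ell\ge2$ steps can be gathered into one system $\cA x=b$, with
\begin{equation}\label{eq:A}
\cA=I_\ell\otimes A-S\otimes I_N,\qquad
S=\begin{pmatrix}0\\1&0\\&\ddots&\ddots\\&&1&0\end{pmatrix},\qquad b=e_1\otimes b_1 .
\end{equation}
We write $\mu_1\ge\dots\ge\mu_N$ for the eigenvalues of $A$. A number $a\ge1$ is fixed, and $A$ is called \emph{admissible} if $\mu_N\ge a$. All norms are two-norms.

Tabeart, G\"urol, Pearson and Weaver \cite{TGPW} solve \eqref{eq:A} by Chebyshev semi-iteration (CI) with the block $\alpha$-circulant preconditioner $\cP_\alpha=\cA-\alpha e_1e_\ell^\top\otimes I_N$ of \cite{MPW,LinNg}. A scaled Fourier transform across the blocks reduces $\cP_\alpha$ to $\ell$ independent shifted systems. For $\alpha\le1$ this transform has condition number $\alpha^{-(\ell-1)/\ell}$, so that fast convergence and good conditioning pull $\alpha$ in opposite directions \cite[Section 5.1]{TGPW}. The conflict is familiar from the analysis of rounding errors in parallel-in-time methods \cite{GWZ}. It is more pressing in the setting of \cite{TGPW}, where the sub-problems are themselves solved by iteration, and their errors far exceed the unit roundoff.

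It is natural to ask whether the conflict belongs to $\cP_\alpha$ or to the problem. To make this precise, we call $\cP$ a \emph{decoupled preconditioner} with $m$ sub-problems if, for every admissible $A$, it is an invertible matrix with
\begin{equation}\label{eq:class}
\cP^{-1}=(X\otimes I_N)\,(I_m\otimes A-\Lambda\otimes I_N)^{-1}\,(Y\otimes I_N).
\end{equation}
Here $X\in\mathbb{C}^{\ell\times m}$, $Y\in\mathbb{C}^{m\times\ell}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, with $\lambda_k\in\mathbb{C}\setminus[a,\infty)$, may depend on $a$ but not otherwise on $A$. Invertibility forces $m=\ell+n$ with $n\ge0$. We define the \emph{condition number} and the \emph{backward error} of $\cP$ by
\begin{equation}\label{eq:measures}
\kappa(\cP)=\|X\|\,\|Y\|,\qquad
\delta(\cP)=\sup_{A\text{ admissible}}\frac{\|\cP-\cA\|}{\|A\|}.
\end{equation}
The first quantity bounds the amplification of errors by the two transforms. For the $\alpha$-circulant, $n=0$ and $\delta=\alpha/a$. Our question is then: \emph{what is the least number $n^*(\kappa,\delta)$ of additional sub-problems that permits condition number at most $\kappa$ and backward error at most $\delta$?}

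Several ways around the conflict are known. One may vary $\alpha$ between iterations \cite{CSF}, or remove the corner block afterwards by the Sherman--Morrison--Woodbury formula \cite{GP}. The closest work to ours is that of Kressner, Massei and Zhu \cite{KMZ}, who give two methods. The first solves the circulant problem and then corrects the result by a low-rank Sylvester solver. Its analysis uses the Zolotarev problem for a disc and an interval, and yields the same geometric rate as we obtain below, but the correction can only start once the circulant solve has finished. The second combines several independent $\alpha$-circulant solves. It needs a single round, but the shifts are equally spaced and their number is a multiple of $\ell$. The only lower bound we know of concerns $n=0$. Davies \cite{Davies} studied the approximate diagonalization of a Jordan block, and Banks, Kulkarni, Mukherjee and Srivastava \cite[Proposition 4.1]{BKMS} showed that the exponent $(\ell-1)/\ell$ is optimal, for sufficiently small perturbations and with a constant depending on $\ell$.

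In this paper, we determine the order of $n^*$ in the regime of the diffusion problem, where $a^\ell$ and $\kappa$ remain bounded. In Section~\ref{sec:layer} we replace the corner block of $\cP_\alpha$ by a Blaschke product of degree $n$ in $A^{-1}$. The result is decoupled, with $\ell+n$ unequally spaced shifts on the same circle as before, and has exactly the condition number of $\cP_\alpha$. In Section~\ref{sec:choice} we choose the Blaschke product and analyze inexact inner solves. Section~\ref{sec:lower} proves lower bounds for the whole class \eqref{eq:class}, with constants independent of $\ell$. Section~\ref{sec:example} evaluates our estimates for the test problem of \cite{TGPW}, and Section~\ref{sec:conclusions} contains our conclusions.

\section{Block $\alpha$-circulant preconditioning with an absorbing layer}\label{sec:layer}

Let $0<\alpha\le1$ and $r=\alpha^{1/\ell}$, and assume throughout this section that $\mu_N>r$. Given $t_1,\dots,t_n\in(-1,1)$, we set
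\[
\beta(v)=\prod_{j=1}^n\frac{v-t_j}{1-t_jv},\qquad \Theta(v)=v^\ell\beta(v),\qquad \theta(z)=\Theta(r/z),
\]
and define
\begin{equation}\label{eq:P}
\Pab=\cA-\alpha\,e_1e_\ell^\top\otimes\beta(rA^{-1}).
\end{equation}
For $n=0$ this is $\cP_\alpha$. If all $t_j$ vanish, it is the result of appending $n$ further diffusion steps before closing the cycle. In general, each factor of $\beta$ is an all-pass filter: it has modulus one on the unit circle, yet it annihilates the eigenvalue $r/t_j$ of $A$. We therefore think of $\beta$ as an absorbing layer in pseudo-time, by analogy with the rational absorbing layers used in space for wave problems \cite{DGK}. The matrix $\beta(rA^{-1})$ will never be formed or applied.

\subsection{Spectrum of the preconditioned system}

An orthogonal diagonalization of $A$, which we use only in proofs, splits $\Pab$ into the $\ell\times\ell$ matrices
\[
P(\mu)=\mu I_\ell-S-\mu^\ell\theta(\mu)\,e_1e_\ell^\top,\qquad \mu\in\{\mu_1,\dots,\mu_N\}.
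\]
Since $|\beta|\le1$ on the unit disc, $|\theta(\mu)|\le(r/\mu)^\ell<1$ for $\mu>r$. Let $\chi_d=1$ for $d\ge0$ and $\chi_d=0$ for $d<0$.

\begin{lem}\label{lem:inverse}
For $\mu>r$ the matrix $P(\mu)$ is invertible, and its inverse has the entries
\[
[P(\mu)^{-1}]_{jj'}=g_{j-j'}(\mu),\qquad
g_d(z)=z^{-d-1}\Big(\chi_d+\frac{\theta(z)}{1-\theta(z)}\Big).
\]
\end{lem}

\begin{proof}
The matrix $R=(\mu I_\ell-S)^{-1}$ has entries $\chi_{j-j'}\mu^{j'-j-1}$. In particular $e_\ell^\top Re_1=\mu^{-\ell}$, and the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
P(\mu)^{-1}=R+\frac{\mu^\ell\theta(\mu)}{1-\theta(\mu)}\,Re_1e_\ell^\top R .
\end{equation}
The $(j,j')$ entry of $\mu^\ell Re_1e_\ell^\top R$ is $\mu^{j'-j-1}$.
\end{proof}

The spectral results of \cite{LinNg,TGPW} now carry over, with $\theta(\mu)$ in place of $\alpha\mu^{-\ell}$.

\begin{thm}\label{thm:evals}
The matrix $\Pab^{-1}\cA$ is diagonalizable. Its eigenvalues are $1$, repeated $(\ell-1)N$ times, and $1/(1-\theta(\mu_j))$ for $j=1,\dots,N$. If $b=e_1\otimes b_1$ and $x=\cA^{-1}b$, then
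\begin{equation}\label{eq:oneshot}
\Pab^{-1}b=\big(I_\ell\otimes(I_N-\theta(A))^{-1}\big)\,x .
\end{equation}
\end{thm}

\begin{proof}
By \eqref{eq:SM}, $P(\mu)^{-1}(\mu I_\ell-S)$ is the identity plus a matrix of rank at most one. That matrix has trace $\theta(\mu)/(1-\theta(\mu))$, and it vanishes when its trace does, so it is diagonalizable. This proves the first two statements. Lemma~\ref{lem:inverse} with $j'=1$ gives \eqref{eq:oneshot}.
\end{proof}

Suppose that $|\theta|\le\eps<1$ on the spectrum of $A$. Then the interval $[1/(1+\eps),1/(1-\eps)]$ can be used for an outer CI. Moreover, by \eqref{eq:oneshot}, one application of the preconditioner already has relative error and relative residual at most $\eps/(1-\eps)$. The map from $b_1$ to the last block is then the SPD matrix $(I_N-\theta(A))^{-1}A^{-\ell}$, which is itself a valid covariance operator.

\subsection{Decoupled form of the preconditioner}

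The function $\Theta$ is a Blaschke product of degree $m=\ell+n$. On the unit circle its argument increases at the rate
\begin{equation}\label{eq:phase}
\frac{v\Theta'(v)}{\Theta(v)}=\ell+\sum_{j=1}^n\frac{1-t_j^2}{|v-t_j|^2}>0 .
\end{equation}
Hence $\Theta(\omega)=1$ has exactly $m$ solutions $\omega_1,\dots,\omega_m$, all simple and of modulus one. They are symmetric about the real axis, and can be found by bisection on the argument. Let $1/w_k$ be the value of \eqref{eq:phase} at $\omega_k$, and define
\[
\lambda_k=r\omega_k,\qquad
U=\big(\sqrt{w_k}\,\omega_k^{1-j}\big)_{j,k}\in\mathbb{C}^{\ell\times m},\qquad
\Gamma_\alpha=\operatorname{diag}(1,r,\dots,r^{\ell-1}).
\]
These nodes and weights form a rational Szeg\H{o} quadrature rule \cite{BGHN}, or equivalently the Clark measure of $\Theta$ \cite{Clark}. The next identity could be derived from either theory, but a direct proof is short.

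\begin{thm}\label{thm:factor}
We have $UU^*=I_\ell$ and
\begin{equation}\label{eq:factor}
\Pab^{-1}=(\Gamma_\alpha^{-1}U\otimes I_N)\,(I_m\otimes A-\Lambda\otimes I_N)^{-1}\,(U^*\Gamma_\alpha\otimes I_N).
\end{equation}
Hence, if $r<a$, then $\Pab$ is a decoupled preconditioner with $\kappa(\Pab)=\alpha^{-(\ell-1)/\ell}$, whatever the choice of $n$ and $t_1,\dots,t_n$.
\end{thm}

\begin{proof}
Let $|d|\le\ell-1$. The function $\theta$ has a pole of order at least $\ell$ at the origin, and is $O(z^{-\ell})$ at infinity. We have $g_d=z^{-d-1}/(1-\theta)$ for $d\ge0$, and $g_d=z^{|d|-1}\theta/(1-\theta)$ for $d<0$. In both cases $g_d$ is regular at the origin and vanishes at infinity. Its poles are therefore the zeros of $1-\theta$, which by symmetry are the points $\lambda_k$. From \eqref{eq:phase} at $v=r/\lambda_k=\overline\omega_k$ we obtain $-\lambda_k\theta'(\lambda_k)=1/w_k$, so the residue at $\lambda_k$ is $w_k\lambda_k^{-d}$. Thus
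\begin{equation}\label{eq:pf}
g_d(z)=\sum_{k=1}^m\frac{w_k\lambda_k^{-d}}{z-\lambda_k}.
\end{equation}
For $d=j-j'$, the right-hand side is the $(j,j')$ entry of $\Gamma_\alpha^{-1}U(zI_m-\Lambda)^{-1}U^*\Gamma_\alpha$. Lemma~\ref{lem:inverse} now gives \eqref{eq:factor}. Since $\mu P(\mu)^{-1}\to I_\ell$ as $\mu\to\infty$, we also obtain $UU^*=I_\ell$. Consequently $\|\Gamma_\alpha^{-1}U\|=r^{1-\ell}$ and $\|U^*\Gamma_\alpha\|=1$.
\end{proof}

For example, if $\ell=2$ and $n=1$, the nodes are the zeros of $(v-1)(v^2+(1-t_1)v+1)$. The weight is $(1-t_1)/(3-t_1)$ at $v=1$, and $1/(3-t_1)$ at each of the other two nodes. In general, $U$ is a weighted non-uniform Fourier matrix. It can be applied directly when $\ell$ is small, and by the fast approximate methods of \cite{DR} otherwise.

\section{Choosing and applying the layer}\label{sec:choice}

Our rates are expressed through the modulus of the Gr\"otzsch ring. For $0<s<1$, the unit disc slit along $[0,s]$ is conformally equivalent to an annulus whose radii have ratio $e^{h(s)}$, where
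\[
h(s)=\frac{\pi}{2}\,\frac{K(\sqrt{1-s^2})}{K(s)}
\]
and $K$ is the complete elliptic integral of the first kind. It is classical \cite[Chapter 5]{AVV} that $h$ is decreasing, and that
\begin{equation}\label{eq:hfacts}
\log\frac1s<h(s)<\log\frac4s,\qquad h(s)\,h\Big(\frac{1-s}{1+s}\Big)=\frac{\pi^2}{2}.
\end{equation}
In particular,
\begin{equation}\label{eq:hbounds}
\frac{\pi^2}{2\log(4Q)}<h(s)<\frac{\pi^2}{2\log Q},\qquad
Q=\frac{1+s}{1-s}=\coth\Big(\frac12\log\frac1s\Big).
\end{equation}

\subsection{Convergence with respect to the depth of the layer}

We use Zolotarev's extremal function in the following form.

\begin{lem}[\cite{BT}, Section 3.1 and Corollary 3.2]\label{lem:zol}
Let $0<c<d$, $k=\sqrt{1-c^2/d^2}$, and $\xi_j=d\operatorname{dn}\big((2j-1)K(k)/(2n),k\big)$ for $j=1,\dots,n$. Then
\[
\max_{x\in[c,d]}\prod_{j=1}^n\frac{|x-\xi_j|}{x+\xi_j}\le2\exp\Big(-\frac{\pi^2n}{2h(c/d)}\Big).
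\]
\end{lem}

The substitutions $x=(1-v)/(1+v)$ and $\xi=(1-t)/(1+t)$ give
\begin{equation}\label{eq:mobius}
\frac{v-t}{1-tv}=\frac{\xi-x}{\xi+x}.
\end{equation}
For $0\le s'<s<1$, we say that $\beta$ is \emph{adapted to} $[s',s]$ if $t_j=(1-\xi_j)/(1+\xi_j)$, with $\xi_j$ taken from Lemma~\ref{lem:zol} for $c=(1-s)/(1+s)$ and $d=(1-s')/(1+s')$. The lemma then bounds $|\beta|$ on $[s',s]$.

\begin{thm}\label{thm:upper}
Let $0<\alpha\le1$ satisfy $s:=\alpha^{1/\ell}/a<1$, and put $\kappa=\alpha^{-(\ell-1)/\ell}$ and $\eps_0=\alpha a^{-\ell}$.
\begin{itemize}
\item[(i)] If $\beta$ is adapted to $[0,s]$, then
\[
\delta(\Pab)\le\frac{2\alpha}{a}\,e^{-nh(s)}\le\frac{8}{\kappa}\,e^{-(n+1)h(s)} .
\]
\item[(ii)] Let $0<\eps<\eps_0$. If $\beta$ is adapted to $[\eps^{1/\ell},s]$ and
\begin{equation}\label{eq:ncluster}
n\ge\frac{2}{\pi^2}\,\log\Big(\frac{2\eps_0}{\eps}\Big)\,\log\Big(\frac{4\log\eps}{\log\eps_0}\Big),
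\end{equation}
then $|\theta(\mu)|\le\eps$ for all $\mu\ge a$.
\end{itemize}
\end{thm}

\begin{proof}
For $\mu\ge a$, the point $v=r/\mu$ lies in $(0,s]$.

(i) Here $c/d=(1-s)/(1+s)$, so Lemma~\ref{lem:zol} and \eqref{eq:hfacts} give $|\beta|\le2e^{-nh(s)}$ on $[0,s]$. The first bound follows from \eqref{eq:P} and $\|A\|\ge a$. For the second, note that $\alpha/a=s/\kappa$ and $s<4e^{-h(s)}$.

(ii) Put $s'=\eps^{1/\ell}$. If $v\le s'$, then $|\Theta(v)|\le v^\ell\le\eps$. By the concavity of $\tanh$,
\[
\frac dc=\frac{\tanh(\frac12\log(1/s'))}{\tanh(\frac12\log(1/s))}\le\frac{\log s'}{\log s}=\frac{\log\eps}{\log\eps_0}.
\]
For $v\in[s',s]$ we therefore have $|\Theta(v)|\le2\eps_0\exp\big(-\pi^2n/(2\log(4d/c))\big)\le\eps$.
\end{proof}

The bound \eqref{eq:ncluster} depends on $\ell$ only through $\eps_0$. For fixed $\eps_0$ it is $O(\log(1/\eps)\log\log(1/\eps))$ as $\eps\to0$, whereas appending ordinary diffusion steps requires $n\ge\ell\,(\log\eps/\log\eps_0-1)$. If $a=1$, as happens with Neumann boundary conditions, the choice $\alpha=1/2$ gives $\eps_0=1/2$ and $\kappa<2$.

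\subsection{Inexact solution of the sub-problems}

Let $b=e_1\otimes b_1$. The $k$-th sub-problem in \eqref{eq:factor} is then $(A-\lambda_kI_N)y_k=\sqrt{w_k}\,b_1$. The following estimate applies to any inner solver, linear or not, and allows the errors of different sub-problems to be unrelated.

\begin{prop}\label{prop:inexact}
Let $A$ be admissible, and adopt the assumptions of Theorem~\ref{thm:upper}(ii). Suppose that $\|\widetilde y_k-y_k\|\le\tau\|y_k\|$ for all $k$, and let $\widetilde x=(\Gamma_\alpha^{-1}U\otimes I_N)\widetilde y$. Then $x=\cA^{-1}b$ satisfies
\[
\|\widetilde x-x\|\le\Bigg(\frac{\eps}{1-\eps}+\kappa\tau\sqrt{\frac{1+\eps}{(1-\eps)(1-\eps_0^2)}}\Bigg)\|x\|.
\]
\end{prop}

\begin{proof}
By \eqref{eq:oneshot} and Theorem~\ref{thm:factor}, $\|\widetilde x-x\|\le\frac{\eps}{1-\eps}\|x\|+\kappa\tau\|y\|$. It remains to compare $\|y\|$ with $\|x\|$, one eigenvalue $\mu$ of $A$ at a time. We have $\sum_kw_k=1$ and $(\mu^2-r^2)/|\mu-\lambda_k|^2=2\Re\big(\mu/(\mu-\lambda_k)\big)-1$. Hence \eqref{eq:pf} with $d=0$ gives
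\[
\sum_{k=1}^m\frac{w_k}{|\mu-\lambda_k|^2}=\frac{1+\theta(\mu)}{(1-\theta(\mu))(\mu^2-r^2)} .
\]
The corresponding factor for $\|x\|^2$ is
\[
\sum_{j=1}^\ell\mu^{-2j}\ge\sum_{j=1}^\ell r^{2j-2}\mu^{-2j}\ge\frac{1-\eps_0^2}{\mu^2-r^2}.\qedhere
\]
\end{proof}

Suppose that $\mu_1>\mu_N$, and that each sub-problem receives $p$ steps of CI from a zero initial guess. By \cite[Proposition 1]{TGPW}, whose proof applies to any shift of modulus $r$, the relative error is at most $1/|T_p(\zeta(\lambda_k))|$. Here $T_p$ is the Chebyshev polynomial and $\zeta(\lambda)=(\mu_1+\mu_N-2\lambda)/(\mu_1-\mu_N)$. The zeros of $T_p$ lie in $(-1,1)$ and $\Re\zeta(\lambda_k)\ge\zeta(r)>1$, so we may take $\tau=1/T_p(\zeta(r))$. This is the bound for the hardest sub-problem of $\cP_\alpha$. The layer thus adds sub-problems, but leaves the guaranteed number of inner iterations unchanged.

\section{Lower bounds for decoupled preconditioners}\label{sec:lower}

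We now consider an arbitrary preconditioner of the form \eqref{eq:class}, with $m=\ell+n$, $\kappa(\cP)\le\kappa$ and $\delta(\cP)\le\delta$, where $\kappa\ge1$ and $\delta>0$. Define
\[
M(z)=X(zI_m-\Lambda)^{-1}Y,\qquad \Sigma(z)=zI_\ell-S-M(z)^{-1},\qquad f(z)=e_\ell^\top M(z)e_1 .
\]
Taking $A=\mu I_N$ in \eqref{eq:measures} shows that
\begin{equation}\label{eq:small}
\|\Sigma(\mu)\|\le\delta\mu\qquad\text{for }\mu\ge a .
\end{equation}
The argument sets two facts against each other. Although $M$ may have $\ell+n$ poles, $\Sigma$ has at most $n$, which limits its growth away from $[a,\infty)$. But wherever $\Sigma$ is small inside the unit disc, $f$ is large, and a well-conditioned transform allows this only on a set of small area. We write $|\mathcal B|$ for the area of a set $\mathcal B$.

\begin{lem}\label{lem:three}
\begin{itemize}
\item[(i)] There is a non-zero polynomial $q$ of degree at most $n$ such that $q\Sigma$ is a matrix polynomial.
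\item[(ii)] For every bounded measurable $\mathcal B\subset\mathbb{C}$, we have $\iint_{\mathcal B}|f|\le2\kappa\sqrt{\pi|\mathcal B|}$.
\item[(iii)] If $z$ is neither a shift nor a zero of $q$, and $\sigma:=|z|+\|\Sigma(z)\|<1$, then
\[
1\le|f(z)|\,\Big(|z|^\ell+\frac{\|\Sigma(z)\|}{1-\sigma^2}\Big).
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) Let
\[
H(z)=\begin{pmatrix}zI_m-\Lambda&Y\\X&0\end{pmatrix},\qquad
q(z)=\det H(z)=(-1)^\ell\det(zI_m-\Lambda)\det M(z).
\]
This polynomial is non-zero on $[a,\infty)$. Its degree is at most $m-\ell$, because $M(z)=O(1/z)$ at infinity. The trailing $\ell\times\ell$ block of $H^{-1}$ is $-M^{-1}$, so $qM^{-1}$ is a polynomial.

(ii) We have $f(z)=\sum_kX_{\ell k}Y_{k1}/(z-\lambda_k)$, and $\sum_k|X_{\ell k}Y_{k1}|\le\kappa$ by the Cauchy--Schwarz inequality. Among sets of given area, the integral of $1/|z-\lambda_k|$ is largest for a disc centred at $\lambda_k$, where it equals $2\sqrt{\pi|\mathcal B|}$.

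(iii) The vector $u=M(z)e_1$ has last entry $f(z)$, and satisfies
\begin{equation}\label{eq:u}
(zI_\ell-S-\Sigma(z))\,u=e_1 .
\end{equation}
Rows $2,\dots,\ell$ show that $\|(u_1,\dots,u_{\ell-1})\|\le\sigma\|u\|$, and hence $\|u\|^2\le|f(z)|^2/(1-\sigma^2)$. The vector $y=(1,z,\dots,z^{\ell-1})^\top$ satisfies $y^\top(zI_\ell-S)=z^\ell e_\ell^\top$ and $\|y\|^2\le1/(1-\sigma^2)$. Multiplying \eqref{eq:u} by $y^\top$ gives $1=z^\ell f(z)-y^\top\Sigma(z)u$, and the result follows.
\end{proof}

\subsection{Preconditioners with $\ell$ sub-problems}

Without additional sub-problems, the $\alpha$-circulant is optimal up to an absolute constant.

\begin{thm}\label{thm:zero}
If $n=0$, then $\delta>\alpha/(40a)$, where $\alpha=\kappa^{-\ell/(\ell-1)}$.
\end{thm}

\begin{proof}
Suppose that $a\delta\le\alpha/40$. By Lemma~\ref{lem:three}(i) and \eqref{eq:small}, $\Sigma(z)=\Sigma(a)+(z-a)\Sigma_1$ with $\|\Sigma_1\|\le\delta$. Let $D$ be the disc $|z|\le r/4$, where $r=\alpha^{1/\ell}\le1$. On $D$ we have
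\[
\|\Sigma(z)\|\le\tfrac94a\delta\le\tfrac{9}{160}\alpha,\qquad
\sigma\le\tfrac{49}{160},\qquad 1-\sigma^2>\tfrac9{10},\qquad |z|^\ell\le\tfrac1{16}\alpha .
\]
Lemma~\ref{lem:three}(iii) gives $|f|>8/\alpha$ almost everywhere on $D$. By Lemma~\ref{lem:three}(ii), however, the mean of $|f|$ over $D$ is at most $8\kappa/r=8/\alpha$.
\end{proof}

In particular, if $S+E$ is diagonalizable with eigenvector condition number $\kappa$, then $\|E\|>\kappa^{-\ell/(\ell-1)}/40$. This follows on taking $a$ sufficiently large, and removes both the smallness assumption and the dependence on the dimension from \cite[Proposition 4.1]{BKMS}.

\subsection{Preconditioners with $\ell+n$ sub-problems}

The next result is the counterpart of Theorem~\ref{thm:upper}(i). Its second step is the Green function argument by which Gonchar \cite{Gonchar} bounded Zolotarev numbers from below.

\begin{thm}\label{thm:lower}
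Let $L$ be an integer with $2\le L\le\ell$, let $0<\gamma<1$, and put $\kappa'=12L\kappa/\gamma$ and $\rho=(\kappa')^{-1/(L-1)}$. Then
\[
(n+1)\,h(\rho/a)\ \ge\ (1-\gamma^2)\,\log\frac{1}{L\kappa'\delta}.
\]
\end{thm}

\begin{proof}
Write $T=\log(1/(L\kappa'\delta))$, and assume that $T>0$, since otherwise there is nothing to prove. Let $G(z)=\Sigma(z)/z$.

\emph{Step 1: $G$ is not small on most of a disc.} Fix $z_0$ with $|z_0|=\rho$, and let $D$ be the closed disc with centre $z_0$ and radius $\rho/L$. On $D$ we have $0<|z|\le\rho_1:=\rho(1+1/L)$. As $\kappa'>24>e^3$,
\[
\rho_1^{L-1}\le\frac{e}{\kappa'}\le e^{-2},\qquad\text{and so}\qquad
\rho_1\le e^{-2/(L-1)}\le1-\frac{2}{L+1}.
\]
Let $\mathcal B=\{z\in D:\|G(z)\|<1/(L\kappa')\}$. For $z\in\mathcal B$ we have $\|\Sigma(z)\|\le\rho_1/(L\kappa')$, and therefore
\[
1-\sigma^2\ge1-\sigma\ge\frac{2}{L+1}-\frac{1}{24L}\ge\frac1L .
\]
Moreover, $|z|^\ell\le\rho_1^L\le e\rho_1/\kappa'$. By Lemma~\ref{lem:three}(iii), $1/|f|\le(e+1)\rho_1/\kappa'\le6\rho/\kappa'$ almost everywhere on $\mathcal B$. Lemma~\ref{lem:three}(ii) now gives $|\mathcal B|\,\kappa'/(6\rho)\le2\kappa\sqrt{\pi|\mathcal B|}$, that is,
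\begin{equation}\label{eq:area}
|\mathcal B|\le\pi(12\rho\kappa/\kappa')^2=\gamma^2|D| .
\end{equation}

\emph{Step 2: the growth of $G$.} Let $g$ be the Green function of $\Omega=\mathbb{C}\setminus[a,\infty)$, normalized by $g(z,\zeta)=-\log|z-\zeta|+O(1)$ as $z\to\zeta$. Put $V(z)=\sum_\zeta g(z,\zeta)$, where the sum runs over the zeros of $zq(z)$, counted with multiplicity. There are at most $n+1$ of them, and they all lie in $\Omega$. The rational function $G$ is bounded by $\delta$ on $[a,\infty)$, so it is continuous at every point of that half-line and at infinity. By Lemma~\ref{lem:three}(i), $\log\|G\|-V$ extends to a subharmonic function on $\Omega$. The maximum principle yields
\[
\log\|G\|\le\log\delta+V\qquad\text{on }\Omega .
\]
Hence $V\ge T$ on $D\setminus\mathcal B$. As $V$ is non-negative and superharmonic on $\Omega\supset D$, the mean value inequality and \eqref{eq:area} give
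\begin{equation}\label{eq:V}
V(z_0)\ge(1-\gamma^2)\,T\qquad\text{for every $z_0$ with }|z_0|=\rho .
\end{equation}

\emph{Step 3: averaging over the circle.} The map $z\mapsto\rho/z$ takes $\Omega\cap\{|z|>\rho\}$ onto the unit disc slit along $[0,\rho/a]$, so this ring has modulus $h(\rho/a)$. The Green equilibrium measure $\nu$ of the disc $|z|\le\rho$ in $\Omega$ is therefore a probability measure on $|z|=\rho$ such that $\int g(z,\zeta)\,d\nu(z)\le h(\rho/a)$ for every $\zeta\in\Omega$ \cite[Section II.5]{ST}. It follows that $\int V\,d\nu\le(n+1)h(\rho/a)$. Comparison with \eqref{eq:V} completes the proof.
\end{proof}

Put $s_\kappa=\kappa^{-1/(\ell-1)}/a$, and suppose that $s_\kappa<1$ and $\kappa\delta\le1$. Theorem~\ref{thm:upper}(i), and Theorem~\ref{thm:lower} with $L=\ell$, then give the two-sided estimate
\[
(1-\gamma^2)\,\frac{\log(1/(\ell\kappa'\delta))}{h(s_{\kappa'})}\ \le\ n^*(\kappa,\delta)+1\ \le\ \bigg\lceil\frac{\log(8/(\kappa\delta))}{h(s_\kappa)}\bigg\rceil,
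\qquad\kappa'=\frac{12\ell\kappa}{\gamma}.
\]
We next specialize to the regime of the diffusion problem.

\begin{cor}\label{cor:main}
Fix $C\ge1$, and let $\ell\ge2$, $a\ge1$ and $\kappa\ge1$ satisfy $1/C\le\log(\kappa a^\ell)\le C$.
\begin{itemize}
\item[(i)] There are positive constants $c_1$, $c_2$ and $\delta_0$, depending only on $C$, such that for $0<\delta\le\delta_0$,
\[
c_1\le\frac{n^*(\kappa,\delta)}{\log(1/\delta)\,\log\min\{\ell,1/\delta\}}\le c_2 .
\]
\item[(ii)] If $\ell\to\infty$ and $\log(1/\delta)/\log\ell\to\infty$, then
\[
n^*(\kappa,\delta)=\Big(\frac{2}{\pi^2}+o(1)\Big)\log\ell\,\log\frac1\delta .
\]
\end{itemize}
\end{cor}

\begin{proof}
Let $\delta<1$. We have $\log(1/s_\kappa)\ge1/(C\ell)$ and $\coth x\le1+1/x$. By Theorem~\ref{thm:upper}(i) and \eqref{eq:hbounds},
\begin{equation}\label{eq:up1}
n^*\le\Big\lceil\frac{2}{\pi^2}\log\frac2\delta\,\log(4+8C\ell)\Big\rceil .
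\end{equation}
For a bound that is independent of $\ell$, put $s=1-\delta/2$ and let $\beta$ be adapted to $[0,s]$. Theorem~\ref{thm:factor}, applied to $A/s$ with $\alpha=1$, shows that
\[
\cP=I_\ell\otimes A-sS\otimes I_N-s\,e_1e_\ell^\top\otimes\beta(sA^{-1})
\]
is decoupled, with $X=U$, $Y=U^*$ and shifts $s\omega_k$. Its condition number is one, and its backward error is at most $\delta/2+2e^{-nh(s)}$. Hence
\begin{equation}\label{eq:up2}
n^*\le\Big\lceil\frac{2}{\pi^2}\log\frac4\delta\,\log\frac{16}{\delta}\Big\rceil .
\end{equation}
The upper bounds in (i) and (ii) follow from \eqref{eq:up1} and \eqref{eq:up2}.

For the lower bounds, fix $\gamma$ in Theorem~\ref{thm:lower}. Since $\kappa\le e^C$ and $\log a\le C/\ell$,
\[
\log\frac a\rho\le\frac{C+\log\kappa'}{L-1}=O\Big(\frac{\log L}{L}\Big),
\]
with a constant depending only on $C$ and $\gamma$. As $\coth x\ge1/x$, \eqref{eq:hbounds} gives
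\[
h(\rho/a)\le(1+o(1))\,\frac{\pi^2}{2\log L}\qquad\text{as }L\to\infty .
\]
Together with $h(\rho/a)<\log(4a/\rho)$, this shows that $h(\rho/a)=O(1/\log L)$ for all $L\ge2$. To obtain (i), take $\gamma=1/2$ and $L=\min\{\ell,\lfloor\delta^{-1/4}\rfloor\}$, so that $L\kappa'\delta\le24e^C\delta^{1/2}$. To obtain (ii), take $L=\ell$, pass to the limit, and then let $\gamma\to0$.
\end{proof}

\begin{rem}
The lower bounds are insensitive to some changes in the definitions \eqref{eq:measures}. If $\|I-\cP^{-1}\cA\|\le\eta<1$ for all admissible $A$, then $\delta(\cP)\le2\eta/(1-\eta)$, so they also apply to this measure of error. The condition number enters only through $\sum_k|X_{\ell k}Y_{k1}|$. This sum measures how errors in the sub-problems affect the last block when $b=e_1\otimes b_1$, and it is unchanged by a rescaling of the sub-problems.
\end{rem}

\subsection{Exact optimality for isometric transforms}

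For isometric transforms with shifts on the unit circle, the family \eqref{eq:P} cannot be improved at all.

\begin{prop}\label{prop:exact}
Let $a>1$, and let $\cP$ be decoupled, with $\ell+n$ sub-problems, $Y=X^*$, $XX^*=I_\ell$ and $|\lambda_k|=1$ for all $k$. Then there are $t_1,\dots,t_n\in(-1,1)$ such that $\|\cP_{1,\beta}-\cA\|\le\|\cP-\cA\|$ for every admissible $A$.
\end{prop}

\begin{proof}
Extend the rows of $X$ to a unitary matrix $Z$, and partition the unitary matrix $W=Z\Lambda Z^*$ into diagonal blocks of sizes $\ell$ and $n$. For $\mu>1$, $M(\mu)$ is the leading block of $(\mu I_m-W)^{-1}$. Thus
\[
\Sigma(\mu)=F-S,\qquad F=W_{11}+W_{12}(\mu I_n-W_{22})^{-1}W_{21}.
\]
Given $u$, put $y=(\mu I_n-W_{22})^{-1}W_{21}u$. Then $W$ maps $(u,y)$ to $(Fu,\mu y)$, and so $\|F\|\le1$. With $\Pi=\operatorname{diag}(0,I_n)$ we also have
\[
\det(W_{22}-\mu I_n)\det F=\det(W-\mu\Pi)=\det W\,\det(I_n-\mu W_{22}^*).
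\]
Let $z_1,\dots,z_n$ be the eigenvalues of $W_{22}$, and let $v=1/\mu$. Since $Se_\ell=0$ and $F$ is a contraction,
\[
\|\Sigma(\mu)\|\ge\|Fe_\ell\|\ge|\det F|=\prod_{j=1}^n\frac{|v-z_j|}{|1-z_jv|}.
\]
If $|z_j|=1$, the $j$-th factor equals one, and we take $t_j=0$. Otherwise, by \eqref{eq:mobius}, it equals $|\xi-x|/|\xi+x|$, where $x>0$ and $\xi=(1-z_j)/(1+z_j)$ has positive real part. Replacing $\xi$ by $|\xi|$ does not increase this quotient for any $x>0$, and we take $t_j=(1-|\xi|)/(1+|\xi|)$. Then $\|\Sigma(\mu)\|\ge|\beta(1/\mu)|$ for all $\mu\ge a$, as required.
\end{proof}

\section{Evaluation of the bounds for a diffusion problem}\label{sec:example}

The test problem of \cite{TGPW} is a shifted negative Laplacian on the unit square, with Dirichlet conditions and lengthscale $0.2$. On fine grids $\mu_N\approx1+0.04\pi^2/(\ell-2)$, so $\mu_N^\ell$ is bounded and stays away from one as $\ell$ grows. This is the regime of Corollary~\ref{cor:main}. For $\ell=10$ we may take $a=1.049$ on all the grids used there, and $\alpha=1$ then gives $\eps_0\approx0.62$.

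Table~\ref{tab:costs} compares three ways of ensuring that $|\theta|\le\eps$ on $[a,\infty)$. Its entries are evaluations of the formulas above; we report no numerical experiments.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
 & Reducing $\alpha$ & Ordinary steps & Absorbing layer\\
$\eps$ & $\kappa$ (with $n=0$) & $n$ (with $\kappa=1$) & $n$ (with $\kappa=1$)\\ \hline
$10^{-3}$ & $3.3\times10^{2}$ & 135 & 6\\
$10^{-6}$ & $1.6\times10^{5}$ & 279 & 14\\
$10^{-12}$ & $4.1\times10^{10}$ & 568 & 31
\end{tabular}
\caption{Cost of clustering the preconditioned eigenvalues in $[1/(1+\eps),1/(1-\eps)]$, for $\ell=10$ and $a=1.049$. The last column is the sufficient value given by \eqref{eq:ncluster}.}
\label{tab:costs}
\end{table}

With exact inner solves, one round of $24$ sub-problems thus gives a relative residual of about $10^{-6}$, using isometric transforms. If the inner solves have relative error $\tau$, Proposition~\ref{prop:inexact} bounds the relative error of the result by about $10^{-6}+1.28\,\tau$. For comparison, on a $100\times100$ grid the saddle point method of \cite{TGPW} reaches this residual in nine rounds of ten sub-problems when $\alpha=1$. It takes two rounds when $\alpha=0.01$, for which $\kappa\approx63$. These counts do not compare total work, since the sub-problems differ in cost.

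\section{Conclusions}\label{sec:conclusions}

For the all-at-once diffusion system with an SPD block, the trade-off between accuracy and conditioning is a consequence of using exactly as many sub-problems as there are blocks. Under that restriction, the block $\alpha$-circulant preconditioner is within a factor of $40$ of the best decoupled preconditioner in backward error. An absorbing layer removes the trade-off, and all sub-problems remain independent. When $\kappa a^\ell$ is bounded and stays away from one, the least number of additional sub-problems has order $\log(1/\delta)\log\min\{\ell,1/\delta\}$. The leading constant is $2/\pi^2$ when $\ell\to\infty$ and $\delta$ decays faster than every power of $\ell$.

We have not determined the leading constant when $\delta$ is a fixed power of $\ell$. Our lower bounds concern a single round of solves and the backward error of the whole preconditioner. They do not restrict methods that use several rounds, or that are designed for the right-hand side $e_1\otimes b_1$ alone. Finally, our error analysis accounts for inexact sub-problems but assumes exact nodes and transforms, and the performance of the method within a data assimilation system remains to be tested.

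\end{document}
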